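\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Fam{\mathcal{E}}
\def\supp{\operatorname{supp}}
\def\KL{\operatorname{KL}}

\title{Bayesian Prediction inside Exponential Families:\\ Gaussian Rigidity and a Softmax Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the posterior predictive distributions of an exchangeable sequence can all lie in one finite-dimensional exponential family. Equivalently, we ask which log-linear output layers allow a sequence model to be a Bayesian in-context learner when the rest of the network is unrestricted. For continuous sufficient statistics on a path-connected space we give a complete classification: the sequence is either i.i.d.\ or a Gaussian location model in suitable features, with a Gaussian prior. Nothing is assumed about the likelihood or the prior. For a softmax layer with bounded hidden states, we show that some non-trivial Bayesian predictor can be tracked with error $o(1/n)$ after $n$ tokens if and only if the logit space contains a non-constant vector together with its square. When the vocabulary has more than twice as many tokens as the layer has hidden units, almost every output matrix incurs error $\Omega(1/n)$ against every non-degenerate prior, even with unbounded hidden states. Both the rate and the factor two are sharp.
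\end{abstract}

\section{Introduction}
\label{sec:intro}

A growing class of methods performs Bayesian inference by training a network to predict the next observation directly \cite{muller,nguyen}. By de Finetti's theorem, such a predictor agrees with some likelihood and some prior exactly when the sequence it generates is exchangeable. This property has proved hard to obtain. Autoregressive neural processes give it up \cite{bruinsma}, language models fail tests of it \cite{falck}, and \citet{mittal} show that attention masks designed to enforce it do not do so, leaving the search for better architectures open.

Many of these models end in a log-linear layer, or \emph{head}: the network outputs the natural parameter of a fixed exponential family, such as a Gaussian, a gamma, or a softmax with a fixed output matrix. This raises a question that comes before any choice of architecture. \emph{Which exponential families contain all the predictive distributions of a non-trivial Bayesian model, and which models do they contain?} The family is allowed to be much larger than the likelihood, so one might hope that adding enough sufficient statistics always suffices.

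Earlier work answers parts of this question. For normal families, there are classical characterizations of joint normality through conditional and marginal distributions \cite{bhattacharyya,acs}; \citet{newman} recently proved a rigidity result for exchangeable sequences with Gaussian marginals. For one-parameter families, \citet{gk} show that predicting inside the likelihood family itself generally loses the Bayesian redundancy rate, and that a quadratic correction of order $1/n$ restores it. For smooth models and smooth priors, \citet{komaki} computes the order-$1/n$ displacement of the predictive away from the model. \citet{okudo} study its projection onto a larger exponential family. They observe that the predictive belongs to a finite-dimensional model only in limited situations, without identifying those situations. Finally, the softmax bottleneck \cite{yang} says that a narrow head misses the targets whose log-probability matrix has high rank. It does not say whether some Bayesian predictor fits a given head. To our knowledge, no previous result treats a general head together with an arbitrary prior.

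We settle the question on every path-connected sample space. If the sufficient statistics are continuous, the only non-trivial solution is the Gaussian location model with a Gaussian prior, expressed in features of the head. Gamma, beta, Dirichlet and von Mises--Fisher heads, and heads built on ReLU features, can therefore be exchangeable only by ignoring the context. Polynomial log-densities of any degree represent nothing that degree two does not.

For finite vocabularies we find an algebraic criterion that decides whether a head can follow a Bayesian predictor more closely than $1/n$, the usual size of a single update. For almost every softmax head of width $d$ on $V\ge 2d+1$ tokens, the criterion rules out all non-degenerate priors at once. Since these priors may be discrete or singular, Laplace expansions are not available. We show instead that the limiting normalized log marginal likelihood must solve an elliptic system of differential equations.

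Section~\ref{sec:background} sets up the problem and recalls the structure of conditionally specified models. Section~\ref{sec:connected} gives the classification on connected spaces, and Section~\ref{sec:finite} treats softmax heads. Section~\ref{sec:examples} applies the results to common regression heads and to masked language models. Section~\ref{sec:conclusion} states what remains open. All proofs not given in the text are in the appendices.

\section{Background: Conditionals in an Exponential Family}
\label{sec:background}

Let $\X$ be a Polish space and $\mu$ a Borel probability measure on $\X$ with full support. Let $L$ be a space of continuous real functions on $\X$ with basis $1,B_1,\dots,B_d$, and write $B=(B_1,\dots,B_d)$. We call $L$ the \emph{logit space}. The corresponding head is the exponential family
\[
\Fam=\Big\{e^{\ell}\mu:\ \ell\in L,\ \int e^{\ell}\,d\mu=1\Big\}.
\]
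Taking $\mu$ to be a probability measure loses nothing, since any member of a family can serve as its base measure. We do not require the family to be regular or steep.

Let $X_1,X_2,\dots$ be an infinite exchangeable sequence in $\X$, and let $q_n$ be the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$. We say that $\Fam$ \emph{represents} the sequence if $q_n\in\Fam$ almost surely for every $n\ge0$. The natural parameter of $q_n$ may be any measurable function of the history. By de Finetti's theorem \cite[Theorem 1.1]{kallenberg}, there is a random probability measure $F$, determined by the sequence, given which the $X_i$ are i.i.d.\ with law $F$. In particular $q_n=\E[F\mid X_1,\dots,X_n]$.

Exchangeability turns a constraint on the last variable into a constraint on all of them: the law of each $X_i$ given the other variables among $X_1,\dots,X_n$ lies in $\Fam$. Joint laws with such conditionals have log-densities that are multi-affine in the sufficient statistics. This goes back to \citet{besag} and \citet{arnold}, and \citet[Theorem 1]{tansey} give it for multi-parameter families on vector-space domains. We need the following form of their result.

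\begin{lemma}
\label{lem:tensor}
If $G:\X^r\to\R$ belongs to $L$ as a function of each argument separately, then $G$ belongs to the tensor power $L^{\otimes r}$, which has dimension $(d+1)^r$.
\end{lemma}
\begin{proof}
Choose points $y_0,\dots,y_d$ and a basis $\ell_0,\dots,\ell_d$ of $L$ with $\ell_j(y_i)=\delta_{ij}$. Then
\begin{equation}
\label{eq:interp}
f\in L\quad\Longleftrightarrow\quad f(x)=\sum_{j=0}^d f(y_j)\,\ell_j(x)\ \text{ for all }x\in\X .
\end{equation}
Apply this expansion to each argument of $G$ in turn.
\end{proof}

For a single sequence length, this structure allows a rich class of Markov random fields. We next show how little survives when it must hold for every length.

\section{Classification on Connected Sample Spaces}
\label{sec:connected}

\begin{theorem}
\label{thm:connected}
Let $\X$ be path-connected. An exchangeable sequence is represented by $\Fam$ \textbf{if and only if} there are $\nu\in\Fam$, an integer $k\ge0$, a vector of features $t\in L^k$ split into blocks $t^{(1)},\dots,t^{(J)}$, and distinct numbers $\kappa_1,\dots,\kappa_J>0$ such that:
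\begin{enumerate}
\item[(a)] $t(X)\sim N(0,I_k)$ when $X\sim\nu$;
\item[(b)] $|t^{(j)}|^2\in L$ for every block $j$;
\item[(c)] the sequence has the law obtained by drawing independent blocks $\theta^{(j)}\sim N(0,\kappa_j^{-1}I)$ and then sampling i.i.d.\ from $\exp\{\theta\cdot t-|\theta|^2/2\}\,\nu$.
\end{enumerate}
In that case, with $s_n=\sum_{i\le n}t(X_i)$,
\begin{equation}
\label{eq:pred}
q_n(dx)\ \propto\ \exp\Big\{\sum_{j=1}^J\frac{|s_n^{(j)}+t^{(j)}(x)|^2}{2(n+1+\kappa_j)}\Big\}\,\nu(dx).
\end{equation}
\end{theorem}

The case $k=0$ is that of i.i.d.\ sequences. When $k\ge1$, the features $t(X_i)$ are a latent Gaussian vector plus independent Gaussian noise, and the law of $X_i$ given $t(X_i)$ is fixed. Such a predictor can learn a mean from its context, but it cannot learn a noise level or a shape. It also has $k+J\le d$, because $1$, the coordinates of $t$ and the functions $|t^{(j)}|^2$ are linearly independent.

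Characterizations of conjugate priors, such as that of \citet{dy}, start from a given likelihood and a given form of update. Here the likelihood, the prior and the update are all conclusions. The proof, in Appendix~\ref{app:connected}, uses Lemma~\ref{lem:tensor} to place the log marginal likelihoods of all sample sizes in a single finite-dimensional space. Their rescaled limit is then a polynomial. We identify this polynomial with the convex conjugate of the log-partition function, and show that only the Gaussian has such a conjugate.

\section{Softmax Heads}
\label{sec:finite}

Connectedness is needed in Theorem~\ref{thm:connected}. If $L$ contains the indicator of a set, then $\Fam$ is closed under reweighting that set, and any prior on its weight in $(0,1)$ can be represented. Products of $d$ such examples give a head of width $d$ on $2^d$ tokens that represents non-trivial sequences. So the width alone cannot decide the question on a finite vocabulary.

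\subsection{Notation}

Let $\X=\{1,\dots,V\}$ with $V\ge2$. Let $\Delta$ be the probability simplex and $\Delta^\circ$ its relative interior. A softmax head maps a hidden state $z\in\R^d$ to $\operatorname{softmax}(b+Wz)$. Its logit space $L\subseteq\R^V$ is spanned by the constant vector and the columns of $W$. Products and logarithms of vectors are taken entrywise.

An exchangeable law corresponds to a prior $\Pi$ on $\Delta$. After a context with count vector $c$, its predictive is
\[
q_c(x)=\frac{M(c+e_x)}{M(c)},\qquad M(c)=\int\prod_x p_x^{c_x}\,\Pi(dp).
\]
We measure the distance from the head at context length $n$ by
\[
\delta_n(\Pi)=\max_{c:\ \sum_x c_x=n}\ \min_{\ell\in L}\ \|\log q_c-b-\ell\|_\infty ,
\]
with $\delta_n(\Pi)=\infty$ if one of the $M(c+e_x)$ vanishes. Every network with this head makes an error of at least $\delta_n(\Pi)$ in some log-probability at length $n$. The best choice of hidden states makes errors of at most $2\delta_n(\Pi)$.

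A prior is \emph{non-degenerate} if it is not a point mass, and \emph{interior} if its support is contained in $\Delta^\circ$. Predictives converge almost surely to the latent $p$. Hence a network with bounded hidden states, for instance one with a final normalization layer, can track only interior priors with vanishing error.

We say that $L$ \emph{contains a square} if $\zeta,\zeta^2\in L$ for some non-constant $\zeta\in\R^V$. It \emph{contains a complex square} if $\zeta,\zeta^2\in L+iL$ for some non-constant $\zeta\in\mathbb{C}^V$.

\subsection{The square criterion}

\begin{theorem}
\label{thm:finite}
For every softmax head the following statements hold.
\begin{enumerate}
\item[(i)] If $L$ contains a square, some non-degenerate interior prior has $\delta_n=O(n^{-3/2})$. If $L$ contains any non-constant vector, some such prior has $\delta_n=O(1/n)$.
\item[(ii)] If $L$ contains no square, then $\liminf_n n\,\delta_n(\Pi)>0$ for every non-degenerate interior prior $\Pi$.
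\item[(iii)] If $L$ contains no complex square, then $\liminf_n n\,\delta_n(\Pi)>0$ for every non-degenerate prior $\Pi$.
\end{enumerate}
\end{theorem}

Part (i) is the quadratic correction familiar from \cite{komaki,gk}. The new content is its converse, parts (ii) and (iii): no prior, however irregular or high-dimensional, avoids the need for a square. The next result says when squares exist.

\begin{proposition}
\label{prop:generic}
If $V\ge2d+1$, then for Lebesgue-almost every $W\in\R^{V\times d}$ the space $L$ contains no complex square. If $V\le 2d$, then $L$ contains a square for a non-empty open set of matrices $W$.
\end{proposition}

Thus, when $V\ge 2d+1$, for almost every $W$ and every bias $b$, the only exchangeable sequences that the head represents are i.i.d. Language models typically have $V$ many times larger than $d$.

\section{Applications}
\label{sec:examples}

\subsection{Regression heads}

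\begin{corollary}
\label{cor:heads}
Let $\X$ be path-connected. In each of the following cases $\Fam$ represents only i.i.d.\ sequences.
\begin{enumerate}
\item The sufficient statistics are bounded, as for von Mises--Fisher families and continuous log-splines on a compact interval.
\item The natural parameter space contains no line, as for gamma, beta, Dirichlet and Wishart families.
\item $\X=\R^m$ and the sufficient statistics are piecewise affine with finitely many pieces, as for features computed by a ReLU network.
\end{enumerate}
If $\Fam$ consists of the densities on $\R$ whose logarithm is a polynomial of degree at most $D$, where $D\ge2$, then every sequence it represents is jointly Gaussian.
\end{corollary}

These conclusions also constrain models with covariates. If such a model treats its observations exchangeably, then repeated observations at one input form an exchangeable sequence.

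\subsection{Masked language models}

A masked model predicts any token from any subset of the others, always through the same head. It is \emph{consistent} if these predictions are the conditionals of one joint law. That law need not be exchangeable, but Theorem~\ref{thm:finite} still restricts it.

\begin{corollary}
\label{cor:masked}
Suppose $L$ contains no square, and let $\gamma,\varepsilon>0$. There is a number $D$, independent of $n$, with the following property. Let $X_1,\dots,X_n$ be random tokens such that every conditional law $\P(X_i=\cdot\mid X_S=x_S)$, $i\notin S$, lies in $\Fam$ and has all entries at least $\gamma$. Then for every event $Z$ on the same probability space, at most $D$ positions $i$ satisfy
\[
\max_x\big|\P(X_i=x,\,Z)-\P(X_i=x)\,\P(Z)\big|>\varepsilon .
\]
\end{corollary}

Taking $Z$ to be the event that a document has a given topic, we see that an exactly consistent model with such a head and bounded hidden states cannot carry a topic through arbitrarily long texts.

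\section{Conclusion}
\label{sec:conclusion}

The output layer alone can prevent a sequence model from being Bayesian. On path-connected spaces, we classified all exchangeable sequences whose predictives lie in a finite-dimensional exponential family. For softmax heads with bounded hidden states, we characterized when error $o(1/n)$ is possible, and we located the generic threshold at $V=2d+1$.

The finite-vocabulary results have limits. They do not classify the heads that admit error exactly zero: an indicator in $L$ is sufficient, a complex square is necessary, and the generic case $d+2\le V\le 2d$ remains open. The constants in Theorem~\ref{thm:finite} and Corollary~\ref{cor:masked} are not explicit. Also, $\delta_n$ concerns log-probabilities of all tokens in all contexts, so the lower bound does not exclude small total variation error on tasks that use only a few labels.

\appendix

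\section{Proof of Theorem \ref{thm:connected}}
\label{app:connected}

If (a)--(c) hold, Gaussian integration gives \eqref{eq:pred}, and (b) shows that $q_n\in\Fam$. The rest of this appendix proves the converse. We begin with two facts that do not involve exchangeability.

\subsection{Two auxiliary propositions}

Sums of connected sets are studied in \cite{banakh}. The following weak version of their result has a short proof.

\begin{proposition}
\label{prop:sum}
Let $\X$ be path-connected and let $t:\X\to\R^k$ be continuous, with image in no affine hyperplane. For some $r$, the set $\{t(x_1)+\dots+t(x_r):x_i\in\X\}$ contains an open ball.
\end{proposition}
\begin{proof}
After an affine change of coordinates there are points with $t(x_0)=0$ and $t(x_i)=e_i$ for $1\le i\le k$. Let $\gamma_i:[0,1]\to\X$ be a path from $x_0$ to $x_i$. For $\tau\in[0,N]^k$ put
\[
\Gamma(\tau)=\sum_{i=1}^k\Big(\lfloor\tau_i\rfloor e_i+t\big(\gamma_i(\tau_i-\lfloor\tau_i\rfloor)\big)\Big).
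\]
This map is continuous, and each of its values is a sum of $kN$ values of $t$. Moreover $\|\Gamma(\tau)-\tau\|_\infty\le c$ with $c$ independent of $N$. Take an integer $N>2c$. For $y\in[c,N-c]^k$, the map $\tau\mapsto y+\tau-\Gamma(\tau)$ sends $[0,N]^k$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(\tau)=y$.
\end{proof}

The next statement is false for general polynomials, as Gordan and Noether showed. For polynomials convex on all of $\R^k$, both it and the quadratic growth used in Lemma~\ref{lem:gauss} appear in \cite{slot}. We need it under local convexity.

\begin{proposition}
\label{prop:hesse}
Let $\psi$ be a real polynomial on $\R^k$ that is convex on a non-empty open convex set $C$. If $\det\nabla^2\psi\equiv0$, then $\nabla\psi$ takes its values in an affine hyperplane.
\end{proposition}
\begin{proof}
Let $r<k$ be the largest rank of $\nabla^2\psi$ on $C$. If $r=0$, the gradient is constant. Otherwise split the coordinates as $(y,z)\in\R^r\times\R^{k-r}$ so that $\psi_{yy}\succ0$ near some $(y_0,z_0)\in C$. Near this point $(\eta,z)=(\psi_y,z)$ are smooth coordinates, which we restrict to a product of balls. The partial Legendre transform $G(\eta,z)=\eta\cdot y-\psi(y,z)$ satisfies
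\[
G_\eta=y,\qquad G_z=-\psi_z,\qquad G_{\eta\eta}=\psi_{yy}^{-1},\qquad
G_{zz}=\psi_{zy}\psi_{yy}^{-1}\psi_{yz}-\psi_{zz}=0,
\]
where the last equality holds because the rank is $r$. Hence $G=G_0(\eta)+\sum_j(z-z_0)_jG_j(\eta)$.

Fix $\eta$ and let $z=z_0+\tau e_1$. Then $y=G_\eta$ is affine in $\tau$, so $\det\psi_{yy}(y,z)$ is a polynomial in $\tau$. Its product with the polynomial $\det(\nabla^2G_0+\tau\nabla^2G_1)$ equals $1$, so both are constant. Since $\nabla^2G_0\succ0$, the symmetric matrix $(\nabla^2G_0)^{-1/2}\,\nabla^2G_1\,(\nabla^2G_0)^{-1/2}$ has only zero eigenvalues. Thus $\nabla^2G_1=0$ for every $\eta$. Consequently $\psi_{z_1}=-G_1(\psi_y)$ is an affine function of $\psi_y$ on an open set, and therefore everywhere.
\end{proof}

\subsection{The directing measure}

From now on $\Fam$ represents the sequence. Let $\Phi\subseteq\R^d$ be the affine hull of $B(\supp F)$, and let $\Phi_n$ be the affine hull of $B(X_1),\dots,B(X_n)$. Almost surely $\Phi_n\subseteq\Phi$, with equality for all large $n$.

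\begin{lemma}
\label{lem:direct}
Almost surely, $F=e^{\ell}\,\mathbf 1_{\{B\in\Phi\}}\,\mu$ for some $\ell\in L$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be a countable base of $\X$, closed under finite intersections, such that $B$ is bounded on each of its members. Put $Y=\{B\in\Phi\}$. Martingale convergence, applied to the countably many variables $F(U\cap\{B\in\Phi_m\})$, shows that almost surely
\begin{equation}
\label{eq:mart}
q_n(U\cap Y)\to F(U)\qquad\text{for all }U\in\mathcal U .
\end{equation}
Fix such an outcome. On $Y$ write $q_n=\exp\{\eta_n\cdot B+\alpha_n\}\mu$, with $\eta_n$ parallel to $\Phi$.

Suppose that $|\eta_n|\to\infty$ and $\eta_n/|\eta_n|\to v$ along a subsequence. Then $v\cdot B$ is not constant on $\supp F$. So there are $U_0,U_1\in\mathcal U$ of positive $F$-measure with $\sup_{U_0}v\cdot B<\inf_{U_1}v\cdot B$. By \eqref{eq:mart}, $\mu(U_1\cap Y)>0$. It follows that $q_n(U_0\cap Y)/q_n(U_1\cap Y)\to0$ along the subsequence, which contradicts \eqref{eq:mart}.

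Hence $\eta_n$ is bounded. So is $\alpha_n$, by \eqref{eq:mart} for any $U$ with $F(U)>0$. A limit point $(\eta,\alpha)$ satisfies $F(U)=\int_{U\cap Y}e^{\eta\cdot B+\alpha}d\mu$ for all $U\in\mathcal U$, and these values determine $F$.
\end{proof}

Call a history $(x_1,\dots,x_n)$ \emph{spanning} if the points $B(x_i)$ affinely span $\R^d$. For $n>d$ the spanning histories form a non-empty open set. The law of $(X_1,\dots,X_n)$ is equivalent to $\mu^n$, because every predictive is equivalent to $\mu$. Hence $\P(\Phi=\R^d)>0$. Let $\P'$ be the law conditioned on $\Phi=\R^d$. It is exchangeable, and it has the same predictives as $\P$ after almost every spanning history. We first classify $\P'$, and then show that $\P=\P'$.

Under $\P'$, Lemma~\ref{lem:direct} gives $F\in\Fam$. Let $k$ be the dimension of the smallest affine subspace that contains the natural parameter of $F$ almost surely. If $k=0$, then $\P'$ is i.i.d., so suppose that $k\ge1$. Choosing coordinates in this subspace, we can write
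\[
F=P_\theta=e^{\theta\cdot t-A(\theta)}\nu,\qquad A(\theta)=\log\int e^{\theta\cdot t}d\nu,\qquad\theta\sim\Pi .
\]
Here $\nu\in\Fam$, the functions $1,t_1,\dots,t_k\in L$ are linearly independent, and no affine hyperplane of $\R^k$ carries $\Pi$. The function $A$ is convex and lower semicontinuous, and may take the value $+\infty$.

Let $C$ be the interior of the convex hull of $t(\X)$, and put $A^*(m)=\sup_\theta\{\theta\cdot m-A(\theta)\}$. For $m\in C$, the probability $\nu(v\cdot(t-m)>0)$ is positive and lower semicontinuous in the unit vector $v$. It is therefore at least some $c>0$, which gives $A^*(m)\le-\log c<\infty$. Consequently
\[
K_n(s)=\log\int e^{\theta\cdot s-nA(\theta)}\,\Pi(d\theta)
\]
is finite, convex and real-analytic on $nC$. Under $\P'$, the density of $(X_1,\dots,X_n)$ with respect to $\nu^n$ is $\exp K_n(\sum_it(x_i))$.

\subsection{The limiting log marginal likelihood}

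\begin{lemma}
\label{lem:ode}
There are non-zero univariate polynomials $\chi_1,\dots,\chi_k$ such that, for all large $n$, $\chi_j(\partial_j)K_n=0$ on $nC$ for every $j$. For these $n$, the function $K_n$ extends to an entire function on $\mathbb C^k$.
\end{lemma}
\begin{proof}
A spanning history of length $n$ has $s=\sum_it(x_i)\in nC$. Its predictive density is proportional to $\exp K_{n+1}(s+t(x))$, which is continuous jointly in the history and in $x$. By \eqref{eq:interp} and the full support of $\mu$, the relation
\begin{equation}
\label{eq:star}
K_{n+1}\big(s+t(\cdot)\big)\in L
\end{equation}
therefore holds for every spanning history, not just almost every one.

Take $r$ and an open ball $O$ from Proposition~\ref{prop:sum}, and let $n\ge n_0=d+1+r$. The sums $s$ of spanning histories then cover an open set. For each $x$, the identity \eqref{eq:interp} expressing \eqref{eq:star} is analytic in $s$. So \eqref{eq:star} holds for all $s\in nC$.

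By Lemma~\ref{lem:tensor}, for $n\ge n_0$ and $s\in nC$ the function
\[
(x_1,\dots,x_r)\mapsto K_{n+r}\big(s+t(x_1)+\dots+t(x_r)\big)
\]
belongs to $L^{\otimes r}$. A linear relation among these functions gives the same relation among the restrictions $K_{n+r}(s+\cdot)|_O$. Thus
\[
\mathcal W=\operatorname{span}\{K_{n+r}(s+\cdot)|_O:\ n\ge n_0,\ s\in nC\}
\]
has dimension at most $(d+1)^r$.

We finish with the classical argument for translation-invariant spaces \cite{anselone}. A finite-dimensional space of functions is closed under pointwise limits. Difference quotients in $s$ therefore show that each $\partial_j$ maps $\mathcal W$ into itself. Let $\chi_j$ be its characteristic polynomial on $\mathcal W$, so that $\chi_j(\partial_j)$ annihilates $\mathcal W$. A vector $w$ of basis functions satisfies $\partial_jw=N_jw$ with constant commuting matrices $N_j$. Hence $w(y)=\exp\{\sum_j(y-y_0)_jN_j\}\,w(y_0)$ is entire. Both conclusions pass from an open subset of $nC$ to all of $nC$ by analyticity.
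\end{proof}

Let $G\subseteq\R^{k+1}$ be the support of the law of $(\theta,A(\theta))$ under $\Pi$. It lies in the closure of the graph of $A$, so $\alpha\ge A(\theta)$ for every $(\theta,\alpha)\in G$. Define
\[
\psi(m)=\sup_{(\theta,\alpha)\in G}\{\theta\cdot m-\alpha\}\le A^*(m),\qquad m\in C .
\]

\begin{lemma}
\label{lem:poly}
The function $\psi$ is a polynomial on $C$. For each $m\in C$ the supremum is attained, and every maximizer has $\theta=\nabla\psi(m)$.
\end{lemma}
\begin{proof}
The convex function $\psi_n(m)=K_n(nm)/n$ is the logarithm of the $L^n(\Pi)$ norm of $e^{\theta\cdot m-A(\theta)}$. So $\psi_n\to\psi$ pointwise on $C$, and locally uniformly by convexity. Write $\chi_j(z)=z^{r_j}\tilde\chi_j(z)$ with $\tilde\chi_j(0)\ne0$. Lemma~\ref{lem:ode} gives
\[
\tilde\chi_j(\partial_j/n)\,\partial_j^{r_j}\psi_n=0 .
\]
Letting $n\to\infty$ in the sense of distributions yields $\partial_j^{r_j}\psi=0$ for every $j$. All derivatives of $\psi$ of order $\sum_jr_j$ thus vanish, and $\psi$ is a polynomial.

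Since $A^*$ is finite at the points $m\pm\epsilon e_j$ for small $\epsilon$, we have $\theta\cdot m-\alpha\le c-\epsilon\|\theta\|_\infty$ on $G$. The superlevel sets in $G$ are therefore compact, and the supremum is attained. A maximizing $\theta$ is a subgradient of the differentiable function $\psi$ at $m$.
\end{proof}

\begin{lemma}
\label{lem:conj}
We have $C=\R^k$ and $A^*=\psi$, and $\nabla^2\psi$ is positive definite at some point.
\end{lemma}
\begin{proof}
We first show that the closure of $\nabla\psi(C)$ carries $\Pi$. Take $\theta$ with $(\theta,A(\theta))\in G$, as holds for $\Pi$-almost every $\theta$. Let $u_R$ be $P_\theta$ conditioned on $\{|t|<R\}$, and let $m_R$ be the mean of $t$ under $u_R$. For large $R$ no hyperplane carries the law of $t$ under $u_R$, so $m_R\in C$. With $\theta_R=\nabla\psi(m_R)$, Lemma~\ref{lem:poly} gives
\[
\theta_R\cdot m_R-A(\theta_R)\ \ge\ \psi(m_R)\ \ge\ \theta\cdot m_R-A(\theta).
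\]
This implies
\[
\KL(u_R\,\|\,P_{\theta_R})\le\KL(u_R\,\|\,P_\theta)=-\log P_\theta(|t|<R)\to0 .
\]
By Pinsker's inequality, $P_{\theta_R}\to P_\theta$ in total variation. Along a subsequence the log-densities converge almost everywhere. Evaluating them at $k+1$ points with affinely independent values of $t$ gives $\theta_R\to\theta$, as claimed.

Since no hyperplane carries $\Pi$, Proposition~\ref{prop:hesse} shows that $\nabla^2\psi$ is non-singular, and so positive definite, on a dense subset of $C$. Let $m$ belong to that subset. Then $\nabla\psi(C)$ contains an open neighborhood $U$ of $\nabla\psi(m)$. Each $\theta\in U$ is the first coordinate of a point of $G$. So $A$ is finite on $U$, hence continuous there, and $G$ coincides with the graph of $A$ over $U$. Thus $\nabla\psi(m)$ is a local maximizer of the concave function $\theta\mapsto\theta\cdot m-A(\theta)$, with value $\psi(m)$. It is then a global maximizer, and $\psi(m)=A^*(m)$. By continuity, $\psi=A^*$ on $C$.

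Suppose finally that $C$ has a boundary point $m_0$, and let $m_i\to m_0$ with $m_i\in C$. The point $\nabla\psi(m_i)$ maximizes $\theta\cdot m_i-A(\theta)$. Since $\psi$ is a polynomial, these points converge to some $\theta_0$. By lower semicontinuity of $A$, the point $\theta_0$ maximizes
\[
\theta\cdot m_0-A(\theta)=-\log\int e^{\theta\cdot(t-m_0)}d\nu .
\]
But there is $v\neq0$ with $v\cdot(t-m_0)\le0$ on $\X$, and the inequality is strict on a non-empty open set. The value at $\theta_0+v$ is then strictly larger, a contradiction. Hence $C=\R^k$.
\end{proof}

\begin{lemma}
\label{lem:gauss}
The law of $t$ under $\nu$ and the prior $\Pi$ are both non-degenerate Gaussians.
\end{lemma}
\begin{proof}
Choose $m_0$ with $\nabla^2\psi(m_0)\succeq\lambda I$, where $\lambda>0$. For $y\in\R^k$, the polynomial $g(\tau)=y^\top\nabla^2\psi(m_0+\tau y)\,y$ is non-negative, has degree at most $\deg\psi$, and satisfies $g(0)\ge\lambda|y|^2$. All norms on polynomials of bounded degree are equivalent, so
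\[
\psi(m_0+y)-\psi(m_0)-\nabla\psi(m_0)\cdot y=\int_0^1(1-\tau)g(\tau)\,d\tau\ge c\lambda|y|^2
\]
with $c>0$ independent of $y$. Since $A=A^{**}=\psi^*$, we obtain $A(\theta)\le c'(1+|\theta|^2)$ on $\R^k$. Fenchel's equality now reads $A(\theta)=\theta\cdot\nabla A(\theta)-\psi(\nabla A(\theta))$.

Fix $v\in\R^k$. For $z\in\mathbb C$ put
\[
\Lambda(z)=\int e^{zv\cdot t}d\nu,\qquad m(z)=\frac{\int t\,e^{zv\cdot t}d\nu}{\Lambda(z)},\qquad a(z)=z\,v\cdot m(z)-\psi(m(z)).
\]
The function $\Lambda$ is entire and $a$ is meromorphic. The identity $\Lambda=e^a$ holds on $\R$, and hence away from the poles of $a$. A pole of $a$ would be an essential singularity of $\Lambda$, so $a$ is entire. Also $\operatorname{Re}a(z)=\log|\Lambda(z)|\le c'(1+|v|^2|z|^2)$. By the Borel--Carath\'eodory inequality, $a$ is a polynomial of degree at most two. So every $v\cdot t$ is Gaussian under $\nu$, and it is non-constant when $v\ne0$.

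After an affine change of $t$ we may assume that $A(\theta)=|\theta|^2/2$. Fix a large $n$. The Laplace transform of $e^{-n|\theta|^2/2}\,\Pi$ is entire, and equals $e^{K_n}$ with $K_n$ entire by Lemma~\ref{lem:ode}. Moreover $\operatorname{Re}K_n(s)\le|s|^2/(2n)$. The same inequality, applied on complex lines, shows that $K_n$ has degree at most two. So $e^{-n|\theta|^2/2}\,\Pi$ is a multiple of a Gaussian law, which is non-degenerate because no hyperplane carries $\Pi$. The probability measure $\Pi$ then has a quadratic log-density, and is Gaussian as well.
\end{proof}

\subsection{Completion of the proof}

Replace $\nu$ by $P_{\E\theta}$, recenter $t$ and $\theta$, and rotate coordinates so that $\Pi$ has a diagonal precision matrix. Group the coordinates by its distinct eigenvalues $\kappa_j$. Then (a) and (c) hold for $\P'$, and its predictives are given by \eqref{eq:pred}. They lie in $\Fam$ after spanning histories, so
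\[
\sum_{j=1}^J\frac{|t^{(j)}|^2}{n+1+\kappa_j}\in L\qquad\text{for all }n>d .
\]
Taking $J$ values of $n$ and inverting the resulting Cauchy matrix gives (b). In particular, all predictives $q_n'$ of $\P'$ lie in $\Fam$. This is also true when $k=0$.

It remains to show that $\P(\Phi=\R^d)=1$. Otherwise, let $j<d$ be the largest integer with $\P(\dim\Phi=j)>0$. For some $n$, a set of histories $h=(X_1,\dots,X_n)$ of positive probability satisfies $\dim\Phi_n=j$ and $\P(\Phi=\Phi_n\mid h)>0$. Given almost any such $h$, the maximality of $j$ forces $\Phi\in\{\Phi_n,\R^d\}$. Therefore
\[
q_n=\P(\Phi=\R^d\mid h)\,q_n'+Q,\qquad Q=\E\big[F\,\mathbf 1_{\{\Phi=\Phi_n\}}\mid h\big]\ne0 .
\]
Both $q_n$ and $q_n'$ lie in $\Fam$, so $Q$ has a continuous density $f$ with respect to $\mu$. This density vanishes outside the proper closed set $Y=\{B\in\Phi_n\}$.

By Lemma~\ref{lem:direct}, there is a finite $\beta$ such that the event
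\[
\big\{\Phi=\Phi_n\ \text{ and }\ F\ge e^{-\beta(1+|B|)}\mu\ \text{ on }Y\big\}
\]
has conditional probability $c>0$. So the continuous function $fe^{\beta(1+|B|)}$ is at least $c$ almost everywhere on $Y$. It therefore takes values in $\{0\}\cup[c,\infty)$ almost everywhere, and hence everywhere. It takes values in both pieces, which contradicts the connectedness of $\X$. Thus $\P=\P'$. \qed

\section{Proof of Theorem \ref{thm:finite}}
\label{app:finite}

\subsection{Upper bounds}

Let $\zeta\in L$ be non-constant. Put $p_\theta=\exp\{b+\theta\zeta-A(\theta)\}$, where $A$ normalizes, and let $\theta$ be uniform on $[0,1]$. After a context of length $n$,
\[
q_c(x)\propto e^{b_x}\,\E_\pi e^{\theta\zeta_x},\qquad \pi(\theta)\propto e^{\theta\,c\cdot\zeta-(n+1)A(\theta)}\,\mathbf 1_{[0,1]}(\theta).
\]
We have $A''\ge\lambda>0$ on $[0,1]$. Let $\theta^*$ be the mode of $\pi$. On each side of $\theta^*$, the function $\pi(\theta)e^{\lambda n(\theta-\theta^*)^2/2}$ is non-increasing in $|\theta-\theta^*|$. So $|\theta-\theta^*|$ is stochastically dominated by $|N(0,1/(\lambda n))|$. The second and third absolute central moments of $\pi$ are thus $O(1/n)$ and $O(n^{-3/2})$, uniformly in $c$. Taylor expansion gives
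\[
\log\E_\pi e^{\theta\zeta_x}=\zeta_x\,\E_\pi\theta+\tfrac12\zeta_x^2\operatorname{Var}_\pi\theta+O(n^{-3/2}),
\]
which proves both claims in (i).

\subsection{Lower bounds}

Assume that $n\delta_n(\Pi)\to0$ along a subsequence, to which we restrict from now on. We must show that $\Pi$ is a point mass.

Finiteness of $\delta_n$ for large $n$ gives $\Pi(\Delta^\circ)>0$. Let $S=\supp\Pi\cap\Delta^\circ$. Since the predictives converge almost surely to $p$ and $\delta_n\to0$, we have $\log p\in b+L$ for all $p\in S$. For $u\in\Delta^\circ$ define
\[
\psi_N(u)=\frac1N\log\int_{\Delta^\circ}e^{Nu\cdot\log p}\,\Pi(dp),\qquad\psi(u)=\max_{p\in S}\ u\cdot\log p .
\]
The maximum is attained because $u\cdot\log p\to-\infty$ at the boundary of $\Delta$. The functions $\psi_N$ are smooth and convex. As in Lemma~\ref{lem:poly}, they converge to $\psi$ locally uniformly. Put $\varphi_N=\psi_N-b\cdot u$ and $\varphi=\psi-b\cdot u$.

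We use $(u_2,\dots,u_V)$ as coordinates on $\Delta^\circ$, so that $\partial_x$ is the derivative along $v_x=e_x-e_1$. Every $a\in L^\perp$ has $\sum_xa_x=0$. For such $a$ set
\[
D_a=\sum_{x\ge2}a_x\partial_x,\qquad H_a=\sum_{x\ge2}a_x\partial_x^2 .
\]

\begin{lemma}
\label{lem:pde}
For every $a\in L^\perp$, we have $D_a\varphi=0$ and $H_a\varphi=0$ on $\Delta^\circ$ in the sense of distributions.
\end{lemma}
\begin{proof}
Since $a\cdot(\log p-b)=0$ on $S$, we have $D_a\varphi_N=0$. The first equation follows in the limit.

For the second, let $N=n+1$ and $h=1/N$, and fix a test function $g\in C_c^\infty(\Delta^\circ)$. Write $\langle f\rangle=h^{V-1}\sum_uf(u)$, where the sum runs over the grid of points $u$ with $Nu$ integral. For a grid point $u\in\supp g$, large $N$, and $c=Nu-e_1$,
\[
\Big|\sum_xa_x\varphi_N(u+hv_x)\Big|=h\,\big|a\cdot(\log q_c-b)\big|\le h\|a\|_1\delta_n=o(h^2).
\]
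Multiply by $g(u)$, sum over the grid, and move the shifts onto $g$. Expanding
\[
\sum_xa_x\,g(u-hv_x)=-hD_ag(u)+\tfrac12h^2H_ag(u)+O(h^3),
\]
we obtain
\begin{equation}
\label{eq:grid}
\tfrac12\langle\varphi_NH_ag\rangle=h^{-1}\langle\varphi_ND_ag\rangle+o(1).
\end{equation}
The left side converges to $\frac12\int\varphi H_ag$. It remains to prove that $\langle f_N\rangle=o(h)$, where $f_N=\varphi_ND_ag$.

Integration by parts gives $\int f_N=0$. Tile $\R^{V-1}$ by cubes of side $h$ centered at the grid points. On each cube, the linear Taylor term of $f_N$ at the center integrates to zero. Hence
\[
|\langle f_N\rangle|=\Big|\langle f_N\rangle-\int f_N\Big|\le h\sqrt V\int\omega_N(y)\,dy,
\]
where $\omega_N(y)$ is the diameter of $\{\nabla f_N(y'):\|y'-y\|_\infty\le h\}$. The convex functions $\varphi_N$ are uniformly Lipschitz on compact sets. So the $\omega_N$ are uniformly bounded, and they vanish outside a fixed compact set. If $\varphi$ is differentiable at $y$ and $y_N\to y$, then $\nabla\varphi_N(y_N)\to\nabla\varphi(y)$ \cite[Theorem 24.5]{rockafellar}. Thus $\omega_N\to0$ almost everywhere. Dominated convergence gives $\langle f_N\rangle=o(h)$, and \eqref{eq:grid} yields $\int\varphi H_ag=0$.
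\end{proof}

\begin{lemma}
\label{lem:smooth}
If $L$ contains no square, then $\psi$ is smooth on $\Delta^\circ$. If $L$ contains no complex square, then $\psi$ is a polynomial.
\end{lemma}
\begin{proof}
Identify a frequency $(\zeta_2,\dots,\zeta_V)$ with a vector $\zeta$ having $\zeta_1=0$. The symbols of $D_a$ and $H_a$ are $a\cdot\zeta$ and $a\cdot\zeta^2$. They vanish for all $a\in L^\perp$ exactly when $\zeta,\zeta^2\in L+iL$.

If $L$ contains no square, their only common real zero is $\zeta=0$. The operator $\sum_a(D_a^4+H_a^2)$, summed over a basis of $L^\perp$, is then elliptic with constant coefficients. It annihilates $\varphi$, and distributional solutions of such equations are smooth \cite{hormander}.

If $L$ contains no complex square, the only common complex zero is $\zeta=0$. By Hilbert's Nullstellensatz, a power $\zeta_x^r$ of each coordinate lies in the ideal generated by the symbols. Hence $\partial_x^r\varphi=0$ for every $x$, and $\varphi$ is a polynomial.
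\end{proof}

\begin{lemma}
\label{lem:point}
Under the hypotheses of (ii) or (iii), the set $S$ is a single point.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth}, a maximizer $p$ in the definition of $\psi(u)$ satisfies $\log(p_x/p_1)=\partial_x\psi(u)$. It is therefore unique and depends smoothly on $u$. Call it $\rho(u)$. Gibbs' inequality gives $\rho(p)=p$ for $p\in S$. So $\rho:\Delta^\circ\to\Delta^\circ$ is smooth, has image $S$, and satisfies $\rho\circ\rho=\rho$.

The image of a smooth idempotent map of a connected manifold is a submanifold without boundary \cite[Theorem 1.13]{kms}. As a retract of $\Delta^\circ$, the set $S$ is contractible. It is also compact. In case (ii) this is assumed. In case (iii) the gradient of the polynomial $\psi$ is bounded on $\Delta^\circ$, so the relatively closed set $S$ stays away from the boundary.

A compact connected manifold without boundary has non-zero top homology with coefficients in $\mathbb Z/2$ \cite[Theorem 3.26]{hatcher}. It can thus be contractible only if it is a point.
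\end{proof}

This proves (ii). For (iii), write $S=\{p^*\}$ and $w=\Pi(\{p^*\})>0$. We must still exclude mass on the boundary of $\Delta$. Suppose there is such mass. Let $I$ be maximal among the proper subsets of $\X$ for which the set $\Delta_I$ of distributions with support exactly $I$ has positive mass. For counts $c$ with support exactly $I$, maximality gives
\[
M(c+e_x)=w\,(p^*)^{c+e_x}\times\begin{cases}1+R(c+e_x),&x\in I,\\ 1,&x\notin I,\end{cases}
\]
where $(p^*)^c=\prod_y(p_y^*)^{c_y}$ and
\[
R(c)=\frac1w\int_{\Delta_I}\prod_{y\in I}\Big(\frac{p_y}{p^*_y}\Big)^{c_y}\,\Pi(dp).
\]
Choose $u\in\Delta_I$ in the support of the restriction of $\Pi$ to $\Delta_I$. Take counts $c_n$ with support $I$ and total $n$ such that $c_n/n\to u$. The locally uniform convergence used for $\psi_N$, together with Gibbs' inequality, gives
\[
\tfrac1n\log R(c_n+e_x)\to\KL(u\,\|\,p^*)>0\qquad(x\in I).
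\]
So, modulo constant vectors, $(\log q_{c_n}-b)/n\to\KL(u\,\|\,p^*)\,\mathbf 1_I$. Since $\delta_n\to0$, it follows that $\mathbf 1_I\in L$. This non-constant vector is its own square, contrary to the hypothesis. Hence $\Pi$ is the point mass at $p^*$. \qed

\section{Proofs of the Remaining Statements}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Put $r=V-d-1$, and suppose first that $V\ge2d+1$. The $(d+1)$-dimensional subspaces of $\mathbb C^V$ that contain the constants form a Grassmannian of dimension $dr$. The condition $\zeta,\zeta^2\in L+iL$ is unchanged by $\zeta\mapsto\alpha\zeta+\beta$ with $\alpha\ne0$. The classes of non-constant $\zeta$ under these maps form a projective space of dimension $V-2$.

Only finitely many classes take exactly two values, and each lies in a family of subspaces of dimension $(d-1)r<dr$. For every other class, $1,\zeta,\zeta^2$ are linearly independent. They lie in a family of subspaces of dimension $(d-2)r$, which is empty if $d=1$. The union over these classes is a constructible set of dimension at most $V-2+(d-2)r$, and this is less than $dr$ because $V>2d$. So all subspaces containing a complex square lie in a proper algebraic subset. The corresponding real matrices $W$ form a null set.

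Now suppose that $V\le2d$. If $r\le0$, then $L=\R^V$ for an open set of $W$. Otherwise let $\zeta_x=x$, so that $1,\zeta,\dots,\zeta^{V-1}$ is a basis of $\R^V$. Since $2r+1\le V-1$, we may take as the columns of $W$ the $d$ non-constant members of this basis other than $\zeta^3,\zeta^5,\dots,\zeta^{2r+1}$. Then $\zeta,\zeta^2\in L$ and $L+\zeta L=\R^V$. So the map $L\to\R^V/L$ given by $\xi\mapsto\xi^2$ vanishes at $\zeta$ and has surjective derivative there. By the implicit function theorem, a non-constant zero persists for all nearby $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heads}]
Suppose that $k\ge1$ in Theorem~\ref{thm:connected}. Then $t_1$ is unbounded, and $e^{\theta t_1}$ is $\nu$-integrable for every real $\theta$. This excludes the first two cases. In the third case, $t^{(1)}$ and $|t^{(1)}|^2$ are both affine on each cell of a finite polyhedral partition. So $t^{(1)}$ is constant on each cell, which contradicts (a).

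For polynomial log-densities, the image of $t$ is a polynomial curve, so (a) forces $k\le1$. If $k=1$, then $t$ is unbounded in both directions and has odd degree. For large $x$, the point $x$ is thus the only preimage of $t(x)$, and the Lebesgue density of $\nu$ is $|t'(x)|e^{-t(x)^2/2}/\sqrt{2\pi}$. Hence $\log|t'|$ agrees with a polynomial on a half-line, and $t$ is affine. The sequence is then jointly Gaussian. If $k=0$ the sequence is i.i.d.\ from an arbitrary member of $\Fam$; the final assertion of the corollary, and the remark on polynomial heads in Section~\ref{sec:intro}, concern sequences that are not i.i.d.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:masked}]
Suppose there are examples with arbitrarily many offending positions. By the pigeonhole principle, we may assume that the token $x$ and the sign of the covariance are the same at all of them. By Ramsey's theorem, for each $m$ some example contains $m$ offending positions with the following property: for every $j\le m$, the laws of all increasing $j$-tuples of these positions are within $1/m$ of one another in total variation.

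Relabel these positions $1,\dots,m$ and pass to a diagonal limit as $m\to\infty$. We obtain an infinite sequence all of whose increasing subsequences have the same law. It is exchangeable by Ryll-Nardzewski's theorem \cite[Theorem 1.1]{kallenberg}. All words of length $j$ have probability at least $\gamma^j$, so conditional laws pass to the limit. The predictives of the limit therefore lie in the compact set $\{p\in\Fam:\min_yp_y\ge\gamma\}$. Its prior is interior and has $\delta_n=0$, so the limit is i.i.d.\ by Theorem~\ref{thm:finite}(ii).

For fixed $j$, the variance of $T_j=j^{-1}\sum_{i\le j}\mathbf 1\{X_i=x\}$ thus converges to at most $1/(4j)$. In every example, however, $|\operatorname{Cov}(T_j,\mathbf 1_Z)|>\varepsilon$, which gives $\operatorname{Var}T_j\ge4\varepsilon^2$. This is a contradiction once $j>1/(16\varepsilon^2)$.
\end{proof}

\end{document}
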